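# A Sharp Tail Threshold for the Mean-Field Limit of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

As the number of tokens grows, continuous-time softmax self-attention is known to converge to the Transformer PDE when the initial token law has compact support. We determine how far this extends to sub-Gaussian laws. The answer depends on a tail index $\kappa$, the product of the tail variance of the law and the norm of the query–key matrix. In the convergence scenario of Pham et al., if $\kappa<1$, then the PDE has a unique solution and the tokens converge to it uniformly in time. This threshold is sharp. For every choice of parameters in that scenario, we construct a law with $\kappa=1$ from which the PDE has two solutions, and for which independent tokens have no mean-field limit at any small positive time. Both results build on the monotonicity of token distances that comes from the convexity of the log-sum-exp potential. For arbitrary parameters, we also prove a short-time mean-field limit when $\kappa<1/2$.

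## 1 Introduction

Transformers [1] are applied to very long sequences, so it is natural to describe their tokens by a probability measure. In the continuous-depth model [2, 3], this measure evolves by a nonlinear continuity equation called the Transformer PDE. The description is justified when the equation has a unique solution and finite token systems approach it.

Both properties hold for compactly supported initial laws [3, 4]. Less is known for unbounded tokens. Castin et al. [4] found explicit Gaussian solutions. Cole, Nelsen and Furuya [5] proved that a network with finitely many layers has an infinite-token limit for every sub-Gaussian law, but their estimate loses a Hölder exponent at each layer. This leaves a basic question open:

> Is the softmax Transformer PDE well posed for sub-Gaussian initial laws, and is it the limit of the token dynamics?

To our knowledge, convergence of the tokens had not been proved even for Gaussian data.

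We answer the question with an idea that Pham et al. [6] developed for a fixed number of tokens. Refining an argument of [3], they write the attention velocity as the gradient of a convex function with respect to a quadratic form, and deduce that token distances are monotone. This property does not depend on the number of tokens or on their size, which makes it suitable for unbounded laws.

Appendix A discusses further related work.

### 1.1 Our Contribution

1. We prove *global existence for every sub-Gaussian law* in the contractive regime of [6].
2. We prove *uniqueness and the mean-field limit below a tail threshold*. The result is local in time for arbitrary parameters, global in the contractive regime, and uniform in time in the convergence scenario.
3. We show that *both properties fail at the threshold* in the convergence scenario. The failure already occurs in dimension one, with constant weights and a smooth initial density.

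**Organization.** Section 2 introduces the token system and the PDE. Section 3 states the main results, and Section 4 applies them to Gaussian tokens and to networks of finite depth. The proofs are in Appendices B and C.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathcal W_1$ for the 1-Wasserstein distance. The relations $B\succ0$ and $B\prec0$ include the symmetry of $B$. For $\alpha>0$, let $\mathcal G(\alpha,M)$ be the set of probability measures $\mu$ on $\mathbb R^D$ with $\int e^{\alpha|x|^2}d\mu\le M$. A law is *sub-Gaussian* if it lies in one of these sets.

## 2 Background: Infinite-token Limit of Attention

### 2.1 Self-Attention Dynamics

Let $W\in\mathbb R^{D\times D}$ be the query–key matrix and $V\in\mathbb R^{D\times D}$ the value matrix. The tokens solve

$$\dot x_l=V^\top\sum_{i=1}^L\frac{e^{x_l^\top Wx_i}}{\sum_{j=1}^Le^{x_l^\top Wx_j}}\,x_i,\qquad l=1,\dots,L.\tag{1}$$

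Solutions are global because $\max_l|x_l|$ grows at most exponentially. The initial tokens are the first $L$ terms of an i.i.d. sequence with law $\mu_0$, and we set $\mu_t^L=\frac1L\sum_l\delta_{x_l(t)}$.

### 2.2 The Transformer PDE

For a sub-Gaussian law $\mu$, define

$$f_\mu(u)=\log\int e^{u^\top Wy}\,d\mu(y),\qquad m_\mu(u)=\int y\,e^{u^\top Wy-f_\mu(u)}\,d\mu(y).$$

The Transformer PDE is

$$\partial_t\mu_t+\operatorname{div}\big(\mu_t\,V^\top m_{\mu_t}\big)=0.\tag{2}$$

A *solution* is a $\mathcal W_1$-continuous curve that satisfies (2) in distributions and stays in some $\mathcal G(\alpha,M)$ on each compact time interval. In particular, $\mu^L_t$ is a solution. We denote by $\Phi_t$ the flow of the velocity field of a solution.

## 3 Mean-Field Properties of Tokens in Self-Attention

**Contractive Regime.** Following [6], put $A=W(V^\top)^{-1}$ when $V$ is invertible. The velocity $v=V^\top m_\mu$ then satisfies $Av=\nabla f_\mu$, and $f_\mu$ is convex. For $A\prec0$, token distances in the norm $\sqrt{-x^\top Ax}$ do not increase [6, Theorem 3.1]. The *convergence scenario* of [6] is the case $A\prec0$, $W\succ0$.

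Whenever we assume $A\prec0$, we use this norm. Equivalently, we substitute $x=(-A)^{-1/2}\tilde x$. The substitution preserves the form of (1), as well as symmetry and positivity of $W$, and it gives

$$A=-I,\qquad V^\top m_\mu=-\nabla f_\mu.\tag{3}$$

**Tail Index.** For a sub-Gaussian law $\mu$, set

$$\kappa(\mu)=\|W\|\cdot\inf\Big\{s>0:\int e^{|x|^2/(2s)}\,d\mu<\infty\Big\}.$$

Compactly supported laws have $\kappa=0$. For $D=1$, $W=1$ and $\mu=\mathcal N(0,\sigma^2)$, we have $\kappa=\sigma^2$ and $m_\mu(u)=\kappa u$. In this example, $\kappa$ decides whether a token attends toward the bulk or farther into the tail.

### 3.1 Propagation of Tails

**Theorem 3.1 (Global Existence).** *Assume $A\prec0$. Then (2) has a solution on $[0,\infty)$ for every sub-Gaussian $\mu_0$. For every such solution, $\Phi_t$ is 1-Lipschitz and $\kappa(\mu_t)\le\kappa(\mu_0)$.*

The reason is that a contraction cannot make tails heavier. The proof is in Appendix B.1.

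### 3.2 Subcritical Scenario

**Theorem 3.2 (Subcritical Scenario).** *Let $\mu_0$ be sub-Gaussian. Assume either that $W$ is symmetric and $\kappa(\mu_0)<1$, or that $W$ is arbitrary and $\kappa(\mu_0)<1/2$.*

*(a) For every $V$, there is $T>0$ such that (2) has exactly one solution on $[0,T]$ starting from $\mu_0$. There are constants $C,\gamma>0$ such that, almost surely, for all large $L$,*

$$\sup_{t\le T}\mathcal W_1(\mu_t^L,\mu_t)\le C\,\mathcal W_1(\mu_0^L,\mu_0)^\gamma\longrightarrow0.$$

*(b) If $A\prec0$, then (a) holds for every $T$, with $C$ and $\gamma$ depending on $T$.*

*(c) If $A\prec0$ and $W\succ0$, then $\sup_{t\ge0}\mathcal W_1(\mu_t^L,\mu_t)\to0$ almost surely.*

The proof, given in Appendix B.2, weights the error of each token by its softmax denominator. For symmetric $W$, averaging by attention preserves this weight. The condition $\kappa<1$ ensures that distant tokens carry exponentially little of it.

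### 3.3 Critical Scenario

**Theorem 3.3 (Critical Scenario).** *Assume $A\prec0$ and $W\succ0$. There are a sub-Gaussian law $\mu_0$ with $\kappa(\mu_0)=1$ and a time $t_0>0$ with the following properties.*

*(a) For every $t\in(0,t_0]$, the sequence $(\mu_t^L)_{L\ge1}$ almost surely has no weak limit. It does not converge in distribution either.*

*(b) Equation (2) has two global solutions that start from $\mu_0$ and differ at every $t\in(0,t_0]$.*

*If $D=1$, then $\mu_0$ has a $C^\infty$ density.*

The law consists of narrow clusters on a line. Cluster $k$ may attend at first to cluster $k+3$, and afterwards it attends to cluster $k+2$. The distance between these two targets cannot increase, so the switch happens only once. Its time records the earlier displacements of the two targets.

We arrange the clusters so that this information travels in from arbitrarily far away in arbitrarily short time. A finite sample occupies only finitely many clusters, and the place where it ends selects the sign of the signal. The proof is in Appendix C.

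Together, Theorems 3.2 and 3.3 give the exact threshold.

**Corollary 3.4 (Sharp Threshold).** *Assume $A\prec0$ and $W\succ0$, and let $s>0$. The following are equivalent:*

1. *$s<1$.*
2. *Equation (2) has a unique global solution for every $\mu_0$ with $\kappa(\mu_0)\le s$.*
3. *For every such $\mu_0$ and every $t\ge0$, the measures $\mu_t^L$ converge in distribution.*

## 4 Beyond the Main Results: Gaussian Tokens and Finite Depth

**Remark 4.1 (Gaussian tokens).** For $W=I$ and $V=\varepsilon I$, the curve $\mathcal N\big(0,(\Sigma_0^{-1}-2\varepsilon tI)^{-1}\big)$ solves (2) [4]. Let $\varepsilon<0$ and $0\prec\Sigma_0\prec I$. By Theorem 3.2, this curve is the only solution, and the tokens converge to it uniformly in time. For $\varepsilon>0$ the curve blows up, so part (a) cannot hold for all $T$ without a condition on the parameters.

**Remark 4.2 (No stability estimate is uniform in depth).** In the setting of Theorem 3.3, fix $t\in(0,t_0]$. Consider the network of $n$ residual layers $x\mapsto x+\frac tnV^\top m_\mu(x)$, where $\mu$ is the current token law. Each such network is Hölder continuous on sub-Gaussian classes [5, Section 3.2].

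However, these networks have no common modulus of continuity on $\mathcal G(\alpha,M)$ when $M>\int e^{\alpha|x|^2}d\mu_0$. Indeed, on a fixed sequence of tokens they converge to (1) as $n\to\infty$. A common modulus would therefore make $(\mu_t^L)_L$ almost surely Cauchy, which contradicts Theorem 3.3.

## 5 Conclusion

In the convergence scenario, a bound $\kappa\le s$ guarantees uniqueness and the mean-field limit exactly when $s<1$. Sub-Gaussianity alone, which suffices at every finite depth, does not suffice in continuous time.

The threshold concerns classes of laws. We do not decide what happens for a Gaussian law with $\kappa\ge1$, and we do not claim that $1/2$ is optimal for nonsymmetric $W$. Like [6], the analysis omits layer normalization and feed-forward blocks.

## Appendix A. Related Works

**Mean-Field Limits of Attention.** The continuous-time well-posedness and stability theorems of [3, 4, 7, 8] assume compact support. Sub-Gaussian tokens are treated for one layer in [9, 10] and for a fixed finite network in [5, 11].

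Attention with the translation-invariant kernel $e^{-|x-y|^2/(2h^2)}$ behaves differently. Weak–strong uniqueness around Gaussian solutions is proved for it in [12]. Well-posedness and the mean-field limit at fixed $h$ hold for all laws with a first moment [13]. The counterexamples of [13] let $h$ vanish with the number of tokens. Theorem 3.3 shows that dot-product attention can fail with all parameters fixed.

**Origins of the Techniques.** The contraction argument is due to [6], which builds on [3, Lemma 7.1]. Gradient-type attention layers are also used in [14] to obtain Lipschitz networks. The linear growth bound in Lemma B.1 appears in [5, Proposition 3.1]. Our stability proof uses Dobrushin's coupling [15] and a truncation by exponential moments as in [16]. Its weight is the integrand of the interaction energy used in [3] and [6, Appendix B.2]. A different integrated bound on a normalized kernel appears in [13]. The general idea of non-uniqueness entering from infinity goes back to Tychonoff's example for the heat equation.

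## Appendix B. Existence and the Subcritical Scenario

Put $\beta=\|W\|$. Constants may change from line to line.

### B.1 Propagation of Tails

**Lemma B.1.** *The set $\mathcal G(\alpha,M)$ is compact for $\mathcal W_1$. On $\mathcal G(\alpha,M)\times\mathbb R^D$, the functions $f_\mu(u)$, $m_\mu(u)$ and $\nabla m_\mu(u)$ are jointly continuous, and $|m_\mu(u)|\le C(1+|u|)$. Each $f_\mu$ is convex, with gradient $Wm_\mu$.*

*Proof.* Compactness and continuity follow from Prokhorov's theorem, Fatou's lemma and uniform integrability. The Hessian of $f_\mu$ is the covariance of $Wy$ under the tilted law, so $f_\mu$ is convex. Jensen's inequality gives $f_\mu(u)\ge-C|u|$. Applying it again, under the tilted law,

$$e^{\alpha|m_\mu(u)|^2/2}\le\int e^{\alpha|y|^2/2+\beta|u||y|+C|u|}\,d\mu(y)\le Me^{\beta^2|u|^2/(2\alpha)+C|u|}.\qquad\blacksquare$$

Thus the velocity of any solution is continuous, locally Lipschitz in space and of linear growth, uniformly on compact time intervals. For such a field the flow is global. Moreover, a weakly continuous solution of the continuity equation with integrable velocity is transported by that flow [17, Proposition 8.1.8]. Hence $\mu_t=(\Phi_t)_\#\mu_0$.

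If $A\prec0$, then (3) and convexity give, as in [6],

$$\frac d{dt}|\Phi_t(x)-\Phi_t(y)|^2=-2\big\langle\Phi_t(x)-\Phi_t(y),\,\nabla f_{\mu_t}(\Phi_t(x))-\nabla f_{\mu_t}(\Phi_t(y))\big\rangle\le0.\tag{4}$$

**Lemma B.2.** *Let $0<\alpha'<\alpha$. There are $T_*,C,M'>0$ such that every solution starting in $\mathcal G(\alpha,M)$ satisfies*

$$|\Phi_t(x)-x|\le Ct(1+|x|),\qquad\mu_t\in\mathcal G(\alpha',M')\qquad(t\le T_*).$$

*If $A\prec0$, the second bound holds on every interval $[0,T]$, with $M'$ depending also on $T$.*

*Proof.* The function $\lambda(t)=\sup_x|\Phi_t(x)-x|/(1+|x|)$ is continuous and vanishes at $0$. While $\lambda\le1$, we have $|\Phi_t(x)|^2\le8|x|^2+2$, so $\mu_t\in\mathcal G(\alpha/8,Me^{\alpha/4})$. Lemma B.1 then gives $\lambda(t)\le Ct$, with $C$ independent of the solution. Choose $T_*$ with $CT_*<1$ and $\alpha'(1+CT_*)^2<\alpha$. Both bounds follow.

Now let $A\prec0$ and $b_t=\Phi_t(0)$. By (4), $|\Phi_t(x)-b_t|\le|x|$. So the translate $\bar\mu_t$ of $\mu_t$ by $-b_t$ lies in $\mathcal G(\alpha,M)$. Since $m_{\mu_t}=b_t+m_{\bar\mu_t}$, Lemma B.1 gives $|\dot b_t|\le C(1+|b_t|)$. Therefore $|\Phi_t(x)|\le|x|+e^{Ct}$, which proves the last assertion. $\blacksquare$

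**Lemma B.3.** *Let $\mu_0$ be sub-Gaussian. Almost surely, every subsequence of $(\mu^L)_L$ has a further subsequence that converges, uniformly on $[0,T_*]$, to a solution starting from $\mu_0$. If $A\prec0$, the same holds locally uniformly on $[0,\infty)$.*

*Proof.* Fix $\alpha$ and $M>\int e^{\alpha|x|^2}d\mu_0$. By the law of large numbers, almost surely $\mu_0^L\in\mathcal G(\alpha,M)$ for large $L$, and $\mathcal W_1(\mu_0^L,\mu_0)\to0$. By Lemmas B.1 and B.2, the curves $\mu^L$ stay in a compact set and are uniformly Lipschitz in time. The Arzelà–Ascoli theorem gives a limit curve. The joint continuity of $m_\mu(u)$ allows us to pass to the limit in (2). $\blacksquare$

Theorem 3.1 follows from (4) and Lemmas B.2 and B.3.

### B.2 Subcritical Scenario

**Proposition B.4.** *Assume either that $W$ is symmetric and $\alpha>\beta/2$, or that $\alpha>\beta$. There are $C,\gamma>0$ such that any two solutions $\mu_t,\nu_t$ staying in $\mathcal G(\alpha,M)$ on $[0,T]$ satisfy*

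$$\sup_{t\le T}\mathcal W_1(\mu_t,\nu_t)\le C\,\mathcal W_1(\mu_0,\nu_0)^\gamma.$$

*Proof.* Couple the initial laws optimally, and let $X$ and $Y$ follow the two flows. A prime denotes an independent copy of the pair. The expectations $\mathbb E$ and $\mathbb E'$ act on the unprimed and primed variables, respectively. Set

$$\Delta=|X-Y|,\qquad\rho=1+|X|+|Y|,\qquad\Lambda=\rho^2+\rho'^2,$$

$$G=e^{X^\top WX'},\quad\tilde G=e^{Y^\top WY'},\quad Z=\mathbb E'G,\quad\tilde Z=\mathbb E'\tilde G,\quad P=\frac{G+\tilde G}{Z+\tilde Z}.$$

Then $\mathbb E'P=1$, and $\mathbb E\mathbb E'e^{c\Lambda}\le C$ for some $c>0$. Also $|\dot X|+|\dot Y|\le C\rho$ and $Z\ge e^{-C\rho}$.

*Step 1: the velocities.* Write $m=m_{\mu_t}(X)$ and $\tilde m=m_{\nu_t}(Y)$. Since $\mathbb E'[\tilde G(Y'-\tilde m)]=0$,

$$Z(m-\tilde m)=\mathbb E'[G(X'-Y')]+\mathbb E'[(G-\tilde G)(Y'-\tilde m)].$$

We have $|G-\tilde G|\le\beta(G+\tilde G)(\Delta\rho'+\rho\Delta')$ and $|Y'-\tilde m|\le\rho'+C\rho$. Add the resulting bound on $Z|m-\tilde m|$ to the analogous bound on $\tilde Z|m-\tilde m|$. This yields

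$$|m-\tilde m|\le C\,\mathbb E'[P\Lambda(\Delta+\Delta')].\tag{5}$$

*Step 2: a weight.* We construct $\omega\ge e^{-C\rho}$ such that, for some $p>1$,

$$\mathbb E[\omega P]\le C\omega',\qquad|\dot\omega|\le C\omega\,\mathbb E'[P\Lambda],\qquad\mathbb E\mathbb E'[(\omega P)^p]\le C.\tag{6}$$

In the symmetric case, take $\omega=Z+\tilde Z$. Then $\omega P=G+\tilde G$ is symmetric in the two copies, so $\mathbb E[\omega P]=\omega'$. The second bound follows from $|\dot G|\le CG\Lambda$. The third follows from $G\le e^{\beta|X|^2/2}e^{\beta|X'|^2/2}$, with $p>1$ chosen so that $p\beta/2\le\alpha$. The same estimates apply to $\tilde G$.

If $\alpha>\beta$, take $\omega=e^{\beta|X|^2/2}+e^{\beta|Y|^2/2}$. Then $|\dot\omega|\le C\omega\rho^2$ and $\omega P\le\omega^2e^{C\rho}\omega'$. Choose $p>1$ with $p\beta<\alpha$. By Hölder's inequality, $\omega^2e^{C\rho}$ is bounded in $L^p$, and (6) follows.

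*Step 3: the weighted error.* Let $\mathcal E=\mathbb E[\omega\Delta]$. By (5) and (6), for almost every $t$,

$$\dot{\mathcal E}\le C\,\mathbb E\mathbb E'[\omega P\Lambda(\Delta+\Delta')].$$

Fix $R\ge0$. The event $\{\Lambda\le R\}$ contributes at most $CR\mathcal E$, by $\mathbb E'P=1$ and the first bound in (6). Its complement contributes at most $Ce^{-cR}$, by $\Delta+\Delta'\le\Lambda$, Hölder's inequality and the third bound in (6). Hence

$$\dot{\mathcal E}\le C_1(R\mathcal E+e^{-cR})\qquad\text{for every }R\ge0.$$

For $0\le r\le c/(2C_1)$, Gronwall's lemma gives $\mathcal E(t+r)\le e^{cR/2}(\mathcal E(t)+ce^{-cR})$. Choose $e^{-cR}=\min(\mathcal E(t),1)$, letting $R\to\infty$ if $\mathcal E(t)=0$. As $\mathcal E$ is bounded, we get $\mathcal E(t+r)\le C\mathcal E(t)^{1/2}$. Finitely many iterations bound $\sup_{t\le T}\mathcal E(t)$ by a constant times a positive power of $\mathcal E(0)$.

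Finally, let $q=p/(p-1)$. Since $\omega=\mathbb E'[\omega P]$ is bounded in $L^p$, the Hölder and Cauchy–Schwarz inequalities give

$$\mathcal E\le C(\mathbb E\Delta^q)^{1/q}\le C(\mathbb E\Delta)^{1/(2q)},\qquad\mathbb E\Delta\le\mathcal E^{1/2}\,\mathbb E[\Delta/\omega]^{1/2}\le C\mathcal E^{1/2}.$$

Use the first estimate at time $0$ and the second at time $t$. $\blacksquare$

*Proof of Theorem 3.2.* The hypothesis provides $\alpha'<\alpha$, both admissible in Proposition B.4, with $\int e^{\alpha|x|^2}d\mu_0<\infty$. A solution exists by Lemma B.3. By Lemma B.2, all solutions starting from $\mu_0$ stay in one set $\mathcal G(\alpha',M')$, and almost surely so does $\mu^L$ for large $L$. Proposition B.4 now gives (a) and (b).

For (c), put $S(\mu)=\int|x|^2d\mu$ and $F(\mu)=\int f_\mu\,d\mu$. Convexity and $f_\mu(0)=0$ give $u^\top\nabla f_\mu(u)\ge f_\mu(u)$. Hence $\frac d{dt}S\le-2F$ along every solution.

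If $\bar x$ is the mean of $\mu$, Jensen's inequality gives $F(\mu)\ge\bar x^\top W\bar x\ge0$. If $F(\mu)=0$, then $\bar x=0$ and $x^\top Wy=0$ for all $x,y$ in the support of $\mu$. This forces $\mu=\delta_0$.

Since $S(\mu_t)$ is bounded and $|\Phi_t(x)-b_t|\le|x|$, the points $b_t$ are bounded. So the whole curve $\mu_t$ lies in one compact set $\mathcal G(\alpha',M'')$, on which $S$ and $F$ are continuous. As $\int_0^\infty F(\mu_t)\,dt<\infty$, the curve accumulates at $\delta_0$. By monotonicity, $S(\mu_t)\to0$. Also by monotonicity,

$$\sup_{t\ge T}\mathcal W_1(\mu_t^L,\mu_t)\le S(\mu_T^L)^{1/2}+S(\mu_T)^{1/2}.$$

Let $L\to\infty$ using (b) and Lemma B.2, and then let $T\to\infty$. $\blacksquare$

## Appendix C. Critical Scenario

It suffices to prove Theorem 3.3 for $D=1$, $W=1$ and $V=-1$. Indeed, in the coordinates (3), let $e$ be a unit eigenvector of $W$ with eigenvalue $\beta=\|W\|$. Tokens of the form $x=\xi e/\sqrt\beta$ follow the one-dimensional system in the time variable $\beta t$. This embedding maps solutions of (2) to solutions and preserves $\kappa$.

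From now on, the flow solves $\dot x=-m_{\mu_t}(x)$ on $\mathbb R$. It preserves order, and by (4) all distances are non-increasing.

### C.1 The Initial Law

For $j\ge13$, set

$$H_j=2^{j^2},\qquad T_j=20^j/H_j,\qquad k_{13}=0,\qquad k_{j+1}=k_j+5\cdot9^j+6.$$

*Block $j$* consists of the indices $k_j\le k<k_{j+1}$. Constants $C$ below are independent of all indices, of time and of the sample. We often use that $C^j=o(H_j^c)$ for every $c>0$, and that $H_{j+1}/H_j\le C^j$.

**The signal.** Let $\mathbf v=(\sqrt2,0,1,-1,0)$. On block $j$, define the sequence $(\eta_k)$ as $(-2)^j$ times the concatenation

$$(1,0,0),\ \underbrace{-\mathbf v,\ \mathbf v,\ -\mathbf v,\ \dots,\ -\mathbf v}_{9^j\text{ groups}},\ (\sqrt2,0,0).$$

Call $k$ *active* if $\eta_k\ne0$, and *passive* otherwise. Inspection of the five types of active index shows that

$$\sqrt2\,\eta_k=\eta_{k+2}-\eta_{k+3},\qquad\sqrt2\,|\eta_k|=|\eta_{k+2}|+|\eta_{k+3}|\qquad(k\text{ active}).\tag{7}$$

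**The positions.** Put $a_i=(2^{13}+i)H_{13}$ for $i=0,1,2$, and $a_{k+3}=a_{k+2}+h_k$. For $k$ in block $j$, the gap is

$$h_k=\begin{cases}10^{-j}H_j&\text{if }k=k_j,\\ \big(\sqrt2-a_{k+1}/a_{k-2}\big)h_{k-2}&\text{if }k\ge2\text{ and }k-2\text{ is active},\\ H_j&\text{otherwise}.\end{cases}$$

The cases are disjoint because the last two indices of each block are passive. The middle case says that

$$a_{k+3}h_k+a_kh_{k+2}=\sqrt2\,a_kh_k\qquad(k\text{ active}).\tag{8}$$

For $k$ in block $j$, we have

$$2^jH_j\le a_k\le C^jH_j,\qquad\tfrac13 10^{-j}H_j\le h_k\le H_j,\qquad h_k\ge H_j/27\ \text{ if }k\notin\{k_j,k_j+2\}.\tag{9}$$

These bounds follow by induction. The earlier bounds give $1\le a_{k+1}/a_{k-2}\le1+3\cdot2^{-13}$, so the factor in the middle case lies in $[1/3,1/2]$. That case applies at most three times in succession along $k,k+2,k+4,\dots$, and never across two blocks. For $j\ge14$, the second entries of the groups in block $j-1$ contribute $9^{j-1}H_{j-1}\ge2^jH_j$ to $a_{k_j}$. The upper bound on $a_k$ follows by summing the gaps.

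**The switching times.** Put $\tau_k=0$ for passive $k$. For active $k$ in block $j$, put

$$\tau_{k_j}=(1+1/j)T_j,\qquad\tau_k=4T_{j+1}+100\,(k_{j+1}-k)\,2^j/H_j\quad(k\ne k_j).$$

For a signal strength $s\in\mathbb R$, the *predicted displacement* is $c_k(s)=h_k\tau_k+s\eta_k$.

**The weights.** For passive $k$, let $p_k=(a_k+a_{k+1})/2$. For active $k$, define $p_k$ by

$$h_k(a_k-p_k)=a_k\big(\sqrt2\,c_k(s)+c_{k+3}(s)-c_{k+2}(s)\big).\tag{10}$$

By (7), the right side does not depend on $s$. This is why one initial law is compatible with different signals.

For active $k$ in block $j$, (9) gives $|p_k-a_k|\le C^j$, which is much smaller than the neighbouring gaps. Consequently, for all large $k$,

$$p_n\le\frac{a_{k-1}+a_k}2\quad(n<k),\qquad p_n\ge\frac{a_k+a_{k+1}}2\quad(n>k).\tag{11}$$

Set $w_0=w_1=w_2>0$ and $w_{k+3}=w_{k+2}e^{-h_kp_k}$. Since $h_kp_k\sim(a_{k+3}^2-a_{k+2}^2)/2$, summation gives $\log w_k\sim-a_k^2/2$. We may therefore normalize so that $\sum_kw_k=1$.

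Let $\mu_0$ give mass $w_k$ to the interval $I_k=[a_k,a_k+1/a_k]$, with a smooth density supported in its interior. Then $\int e^{\alpha x^2}d\mu_0$ is finite for $\alpha<1/2$ and infinite for $\alpha>1/2$. Thus $\kappa(\mu_0)=1$.

### C.2 Dynamics of a Truncated Sample

Fix $J$ and put $N=k_J+2$. Call an empirical measure $\nu_0$ a *$J$-truncation* if $w_k/2\le\nu_0(I_k)\le2w_k$ for all $k\le N$, and $\nu_0$ has no mass outside these intervals. All truncations lie in one set $\mathcal G(1/4,M)$, so Lemma B.2 applies to them with common constants.

Let $\Phi_t$ be the flow of the token system started from $\nu_0$, and put $x_k(t)=\Phi_t(a_k)$. By (4),

$$\Phi_t(I_k)\subset[x_k,x_k+1/a_k],\qquad0<x_{i+1}-x_i\le a_{i+1}-a_i.\tag{12}$$

For $k\le N-2$, define

$$Z_{k,i}=\int_{I_i}e^{x_k\Phi_t(y)}\,d\nu_0(y),\qquad\pi_k=\frac{Z_{k,k+3}}{Z_{k,k+2}+Z_{k,k+3}},$$

$$d_k(t)=h_k\int_0^t\pi_k(r)\,dr,\qquad g_k=x_k(x_{k+3}-x_{k+2})-h_kp_k.$$

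Here $d_k$ is the extra displacement caused by attending to cluster $k+3$. Note that $\pi_{k_J}\equiv0$, because cluster $N+1$ is empty.

**Lemma C.1 (Two Targets).** *Let $j$ be large, let $k\le N-2$ lie in block $j$, and let $t\le3T_{j-1}$. Then*

$$x_k(t)=a_k-ta_{k+2}-d_k(t)+O(C^j/H_j).\tag{13}$$

*If $k\le N-3$, then $g_k$ is non-increasing on $[0,3T_{j-1}]$ and $\log\frac{\pi_k}{1-\pi_k}=g_k+O(1)$. If in addition $k$ is passive, then $\pi_k\le1/H_j$.*

*Proof.* By Lemma B.2, $|x_i-a_i|\le C^j$ for all $i\le k+3$. In particular, $u=x_k$ lies in $(0,2a_k)$. Write $Z_i=Z_{k,i}$. By (12),

$$Z_i=w_ie^{ux_i+O(1)}\qquad(k\le i\le N).$$

This proves the formula for $\pi_k$.

Consider first the outer clusters. For $i\ge k+3$, (11) and (12) give

$$\log\frac{w_{i+1}e^{ux_{i+1}}}{w_ie^{ux_i}}\le h_{i-2}(u-p_{i-2})\le-h_{i-2}.$$

Hence $Z_i/Z_{k+3}\le Ce^{-(a_i-a_{k+3})}$ for $k+4\le i\le N$, and here $a_i-a_{k+3}\ge C^{-j}H_j$. Contraction is the only information about the distant clusters that this estimate needs.

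For the inner clusters $i\le k+1$, (11) gives $\log(w_i/w_{k+2})\le\frac12(a_{k-1}+a_k)(a_{k+2}-a_i)$. Also $Z_i\le2w_ie^{u(x_i+1)}$. Therefore

$$\log\frac{Z_{k+2}}{Z_i}\ge\Big(u-\frac{a_{k-1}+a_k}2\Big)(a_{k+2}-a_i)-C^jH_j\ge C^{-j}H_j^2-C^jH_j\ge H_j.$$

There are at most $C^j$ inner clusters, and all gaps exceed $1$. So for large $j$,

$$\sum_{i\notin\{k+2,k+3\}}\frac{Z_i}{Z_{k+2}+Z_{k+3}}\big(|a_i-a_{k+2}|+H_j+2\big)\le1.$$

It follows that

$$-\dot x_k=(1-\pi_k)x_{k+2}+\pi_kx_{k+3}+O(1)=a_{k+2}+h_k\pi_k+O(C^j).$$

Integration gives (13). Moreover, $x_k$ is positive and decreasing, while $x_{k+3}-x_{k+2}$ is positive and non-increasing by (4). Thus $g_k$ is non-increasing. For passive $k$, we get $g_k\le g_k(0)=h_k(a_k-p_k)\le-H_j$, which proves the last claim. $\blacksquare$

The next proposition shows that the end of the sample determines the signal in all earlier blocks beyond a fixed one.

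**Proposition C.2 (Transmission).** *Put $z_j(t)=a_{k_j}-ta_{k_j+2}-h_{k_j}\tau_{k_j}$. There is $j_1$ such that, for $j_1\le j<J$, every $J$-truncation satisfies*

$$\big|x_{k_j}(t)-z_j(t)-(-1)^{J+j}(1+1/J)\,2^j\big|\le1\qquad(3T_j\le t\le3T_{j-1}).$$

*Proof.* Let $s=(-1)^{J+1}(1+1/J)$ and write $c_k=c_k(s)$. This choice makes $c_{k_J}=0$. All blocks below have index at least $j_1$, which is large and independent of $J$.

*Step 1: the order of the switches.* For active $k<k_J$, define the window

$$\mathcal T_k=\{t:|h_kt-c_k|\le1\}.$$

The window of $k_j$ has centre $T_j(1+1/j+(-1)^js)$ and radius $2^{-j}T_j$. Since $1/j-1/J\ge1/(j(j+1))$, it lies in $[T_j/(2j^2),3T_j]$.

For any other active $k$ in block $j$, (9) shows that the window lies within distance

$$27\big(\tfrac{14}{13}\sqrt2\cdot2^j+1\big)/H_j<50\cdot2^j/H_j$$

of $\tau_k$. These windows are therefore disjoint. They lie after $4T_{j+1}$ and before $C\cdot18^j/H_j<T_j/(2j^2)$.

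So a larger active index always has a strictly earlier window, and all windows of block $j$ lie in $(0,3T_j]$.

*Step 2: the logit gap.* Let $k<k_J$ be active and in block $j$, and let $t\le3T_j$. Then $k+3\le k_J=N-2$, so (13) applies to $k$, $k+2$ and $k+3$. Multiplying out gives

$$g_k=h_k(a_k-p_k)-h_k(ta_{k+2}+d_k)-a_k(th_{k+2}+d_{k+3}-d_{k+2})+O(C^j).$$

By (8) and (10), this becomes

$$\frac{g_k}{a_k}=\sqrt2(c_k-h_kt)+(d_{k+2}-c_{k+2})-(d_{k+3}-c_{k+3})+\frac{h_k}{a_k}(h_kt-d_k)+O\Big(\frac{C^j}{H_j}\Big).\tag{14}$$

*Step 3: the induction.* For $k$ in block $j$, put $\epsilon_k=H_j^{-1/2}$ and $\theta_k=2\sum_{i\ge k}\epsilon_i$. Then $\theta_k\le C^jH_j^{-1/2}$. We claim that for $k_{j_1}\le k\le k_J$ there is a number $d_k^*$ with

$$|d_k^*-c_k|\le\theta_k|\eta_k|,\qquad|d_k(t)-d_k^*|\le3T_{j-1}.\tag{15}$$

For active $k<k_J$, the second bound is asserted for $\max\mathcal T_k\le t\le3T_{j-1}$. For the other indices, it is asserted for all $t\le3T_{j-1}$.

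If $k$ is passive or $k=k_J$, then $c_k=0$ and $\pi_k\le1/H_j$, so $d_k^*=0$ works. We treat the remaining indices by downward induction. Set

$$y=c_k+\frac{(d_{k+2}^*-c_{k+2})-(d_{k+3}^*-c_{k+3})}{\sqrt2},\qquad t_\pm=\frac{y\pm\epsilon_k}{h_k}.$$

By (7) and the induction hypothesis, $|y-c_k|\le\theta_{k+1}|\eta_k|$. Hence $t_\pm\in\mathcal T_k$ when $j_1$ is large. By Step 1, the bounds (15) for $k+2$ and $k+3$ apply throughout $\mathcal T_k$. On this window, (14) therefore reads

$$\frac{g_k(t)}{a_k}=\sqrt2(y-h_kt)+\frac{h_k}{a_k}\big(h_kt-d_k(t)\big)+O(C^j/H_j).\tag{16}$$

The constant here does not change along the induction, and the last term is $o(\epsilon_k)$ as $j\to\infty$.

The middle term of (16) is nonnegative, so $g_k(t_-)\ge a_k\epsilon_k\ge\sqrt{H_j}$. Since $g_k$ is non-increasing, $1-\pi_k\le1/H_j$ on $[0,t_-]$. Thus

$$0\le h_kt_+-d_k(t_+)\le t_-+2\epsilon_k\le3\epsilon_k.$$

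As $h_k/a_k\le2^{-j}$, (16) now gives $g_k(t_+)\le-a_k\epsilon_k$. By monotonicity again, $\pi_k\le1/H_j$ on $[t_+,3T_{j-1}]$.

Take $d_k^*=d_k(t_+)$. The second bound in (15) follows from $h_k\le H_j$. The first holds because $|\eta_k|\ge1$ and

$$|d_k^*-c_k|\le|d_k^*-y|+|y-c_k|\le2\epsilon_k+\theta_{k+1}|\eta_k|\le\theta_k|\eta_k|.$$

Finally, insert (15) into (13) with $k=k_j$, and use $c_{k_j}=h_{k_j}\tau_{k_j}+s(-2)^j$. The total error is $O(C^jH_j^{-1/2})$, which is at most $1$. $\blacksquare$

### C.3 Proof of Theorem 3.3

For $N=k_J+2$, set

$$L_J=\big\lceil(w_Nw_{N+1})^{-1/2}\big\rceil,\qquad r_J=w_{N+1}/w_N.$$

For large $J$ we have $r_J\le e^{-H_J}$, and for large $k$ we have $w_{k+1}\le w_k/2$. By a union bound and Chebyshev's inequality, $\mu_0^{L_J}$ fails to be a $J$-truncation with probability at most

$$L_J\sum_{k>N}w_k+\sum_{k\le N}\frac4{L_Jw_k}\le C\sqrt{r_J}.$$

These bounds are summable. By the Borel–Cantelli lemma, almost surely $\mu_0^{L_J}$ is a $J$-truncation for all large $J$.

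Let $t_0=3T_{j_1-1}$ and $t\in(0,t_0]$. Choose $j\ge j_1$ with $3T_j\le t\le3T_{j-1}$. By Proposition C.2 and (12), for large $J$, cluster $k_j$ lies to the right of $z_j(t)+1$ when $J+j$ is even. It lies to the left of $z_j(t)$ when $J+j$ is odd.

Consider the bounded 1-Lipschitz function $\varphi(x)=\min\{1,(x-z_j(t))_+\}$. The flow preserves order, so the law of large numbers gives, almost surely,

$$\liminf_{\substack{J\to\infty\\J+j\text{ even}}}\int\varphi\,d\mu_t^{L_J}\ \ge\ \sum_{k\ge k_j}w_k\ >\ \sum_{k>k_j}w_k\ \ge\ \limsup_{\substack{J\to\infty\\J+j\text{ odd}}}\int\varphi\,d\mu_t^{L_J}.\tag{17}$$

The exceptional null set does not depend on $t$. The two sums are deterministic, so (17) also rules out convergence in distribution. This proves (a).

For (b), fix a realization for which (17) and Lemma B.3 hold. Apply that lemma once along even $J$ and once along odd $J$. We obtain two global solutions $\mu_t$ and $\tilde\mu_t$ starting from $\mu_0$. For each $t\in(0,t_0]$, with $j$ chosen as above, (17) gives $\mathcal W_1(\mu_t,\tilde\mu_t)\ge w_{k_j}>0$. $\blacksquare$
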